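\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Tr}{Tr}

\title{Nearly Optimal Spectral Generalization Bounds for\\ Layer-wise Adaptive Graph Convolution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the transductive Rademacher complexity of AdaGPR, a deep graph convolution network with a generalized Pagerank at each layer. Wimalawarne and Suzuki bounded it by products over layers of sums over eigenvalues. We replace each product of sums by a single sum of products. The new bound holds at any width, contains no factor $2^L$ in the depth $L$, and allows Pagerank coefficients of any order to be learned. For training and test sets of comparable size and worst-case features, its spectral term is optimal on every graph with $N$ nodes up to a factor $O(\sqrt{\log N})$. A second bound removes this factor for the vanilla GCN, where the spectral term is $(\Tr\tA^{2L})^{1/2}$, as for a linear network. Both bounds have an additive square root of the depth. This term vanishes for odd activations with fixed coefficients, and we show that it is needed in general.
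\end{abstract}

\section{Introduction}
Graph convolution networks (GCN) \citep{kipf} alternate averaging over a graph with learned nonlinear maps. Repeated averaging erases differences between nodes, an effect known as oversmoothing \citep{oono-a}. GCNII \citep{chen} counters it by feeding the initial representation into every layer. AdaGPR \citep{ws21} additionally learns a generalized Pagerank (GPR) at every layer.

Smoothing should also make a model harder to overfit. To capture this, \citet[Theorem 1]{ws21} bounded the transductive Rademacher complexity of AdaGPR in terms of the whole spectrum of the normalized adjacency matrix $\tA$. Their bound has two limitations. First, each layer multiplies it by twice a sum over all eigenvalues. For GCNII on a graph of bounded degree, this sum has the order of the number of nodes, so the bound grows rapidly with depth even when the weights have norm one. Second, the GPR coefficients must be fixed in advance, although the model learns them.

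For a linear network one would multiply the responses of the layers at each eigenvalue and sum over the eigenvalues only once. It is not evident that this remains valid when the layers are separated by nonlinear activations, which move energy between eigenspaces, and by mixtures of arbitrarily many channels.

In this paper, we show that it does. Theorem~\ref{thm:main} gives a sum-of-products bound for AdaGPR with learned coefficients. Theorem~\ref{thm:schatten} gives a bound by Schatten norms for fixed coefficients. Theorem~\ref{thm:lower} gives a lower bound on every graph. Together they determine the worst-case complexity of a vanilla GCN with the hard tanh activation up to a constant, on every graph and at every depth, for balanced splits.

\section{Review}
Consider an undirected graph with $N$ nodes, adjacency matrix $A$ and features $X\in\R^{N\times q}$. With $\hat D$ the degree matrix of $A+I_N$, put $\tA=\hat D^{-1/2}(A+I_N)\hat D^{-1/2}$. We order its eigenvalues by modulus, $1=|\lambda_1|\ge\dots\ge|\lambda_N|$. For a probability vector $\mu=(\mu_0,\dots,\mu_{K-1})$, write $\varphi_\mu(x)=\sum_k\mu_kx^k$ and $\tA(\mu)=\varphi_\mu(\tA)$. The network analysed by \citet{ws21} is
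\begin{equation}\label{eq:model}
H^{(0)}=\sigma(XW^{(0)}),\qquad
H^{(l)}=\sigma\Big(\big((1-\alpha)\tA(\mu^{(l)})H^{(l-1)}+\alpha H^{(0)}\big)W^{(l)}\Big),\quad 1\le l\le L.
\end{equation}
The choice $\tA(\mu^{(l)})=\tA$ gives GCNII. If moreover $\alpha=0$, we speak of the vanilla GCN. In the bound of \citet{ws21}, a path through the last $l$ convolutions carries the factor
\begin{equation}\label{eq:old}
2^l\prod_{j=0}^{l-1}\ \sum_{i=1}^N\varphi_{\mu^{(L-j)}}(|\lambda_i|).
\end{equation}

Bounds that follow the spectrum through many convolutions are known when these are applied without intermediate activations \citep{oono-b,ws22}. For nonlinear networks, the bound of \citet{esser} has a factor $2\|\tA\|_\infty$ per layer. \citet{tang} treat two-layer GCNII and related models trained by stochastic gradient descent, and \citet{park} bound the error through optimal transport between learned representations.

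The closest recent work is that of \citet{mart}, who allow learned polynomial filters and constrain the spectral norms of the weights. For linear networks they obtain a sum over eigenvalues of $2L$-th powers of the filter response, weighted by the energy of the features. For nonlinear networks their bound is larger by a factor $\sqrt N$, and every layer after the first enters only through its largest response. Our weights are constrained in $\ell_1$, as in \citet{ws21}, so the two classes differ. Outside graph learning, \citet{pinto} show that the ranks of layers need not multiply, at the cost of a factor exponential in $L$. We know of no earlier bound that multiplies the responses eigenvalue by eigenvalue across nonlinear layers of unrestricted width.

\section{Proposed Method}
Let $g$ be a standard Gaussian vector in $\R^N$, let $w(\cV)=\E\sup_{v\in\cV}\ip gv$ be the Gaussian width, and let $\mathbb B$ be the Euclidean unit ball. Instead of following one complexity through the layers, we follow the whole sequence
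\begin{equation}\label{eq:K0}
\cK(n,\cV)=\inf\big\{w(\cV')+\delta\sqrt n:\ \cV\subset\cV'+\delta\mathbb B\big\},\qquad 1\le n\le N.
\end{equation}
Neither an activation nor a convex hull increases it. A projection of rank $j$ replaces $n$ by $\min(n,j)$. Up to signs, a GPR is an average of spectral projections whose random rank is at least $i$ with probability $\varphi_\mu(|\lambda_i|)$. Several layers therefore produce a minimum of independent ranks, and the tail probabilities of this minimum are the desired products.

\subsection{Sources of the Method}
The quantity \eqref{eq:K0} is a version of Peetre's $K$-functional. Its behaviour under Lipschitz maps is the principle behind nonlinear interpolation \citep{tartar}, and other $K$-functionals were applied to Gaussian suprema by \citet{vh}. We pay for the signs of the weights inside an exponential moment, an idea of \citet{golowich}, which we express through the entropic value-at-risk \citep{aj}.

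For Theorem~\ref{thm:schatten} we replace $w$ by a variant of the functional of \citet{fernique}. From it we extract a substitute for singular values, in the manner of the nonlinear spectral decompositions of \citet{burger}. We then differentiate a norm with a moving exponent along a semigroup, following \citet{gross}.

\section{Theoretical Analysis}
The nodes are split at random into $M$ training and $U$ test nodes. Let $Q=1/M+1/U$ and $p_0=MU/N^2$. For $p\in(0,1/2]$, the transductive Rademacher complexity of $\cV\subset\R^N$ is
\[
\cR(\cV,p)=Q\,\E\sup_{v\in\cV}\ip\epsilon v,
\]
where the $\epsilon_i$ are independent, equal to $\pm1$ with probability $p$ each, and zero otherwise. For a $1$-Lipschitz loss with values in $[0,1]$, with probability $1-\delta$ the test error of every $v\in\cV$ exceeds its training error by at most $\cR(\cV,p_0)+O(\sqrt{Q\log(e/\delta)})$ \citep{elyaniv}.

Let $\alpha\in[0,1)$, and let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$. For each layer fix a nonempty set $\mathcal M_l$ of probability vectors. The hypothesis class is
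\[
\cF=\big\{H^{(L)}\in\R^N\text{ given by \eqref{eq:model}}:\ \mu^{(l)}\in\mathcal M_l,\ \ \|W^{(l)}_{\cdot c}\|_1\le B^{(l)}\text{ for all }l,c\big\}.
\]
The hidden width $h$ is arbitrary. We say that the coefficients are \emph{fixed} if every $\mathcal M_l$ is a singleton, which is the case treated by \citet{ws21}. The identity mapping $(1-\beta_l)I+\beta_lW^{(l)}$ of GCNII is covered by replacing $B^{(l)}$ with $1-\beta_l+\beta_lB^{(l)}$.

Let $\bar\cH_0=\{\pm\sigma(Xu):\|u\|_1\le B^{(0)}\}$. We describe the input layer by a number $D$ and an integer $1\le m\le N$ such that
\begin{equation}\label{eq:Dm}
\bar\cH_0\subset D\mathbb B,\qquad w(\bar\cH_0)\le D\sqrt m.
\end{equation}
If $|\sigma|\le R$, one may take $D=\sqrt NR$ and $m=N$. For any $\sigma$, one may take
\begin{equation}\label{eq:choice}
D=B^{(0)}\max_c\|X_{\cdot c}\|_2,\qquad m=\min\{N,\lceil2\log(4q)\rceil\}.
\end{equation}
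The weight of the path through the last $l$ convolutions is
\[
\gamma_l=\alpha(1-\alpha)^l\prod_{j=0}^{l}B^{(L-j)}\quad(0\le l<L),\qquad
\gamma_L=(1-\alpha)^L\prod_{j=1}^LB^{(j)}.
\]
Finally, the responses of one layer and of the last $l$ layers are
\[
\rho_l(i)=\sup_{\mu\in\mathcal M_l}\varphi_\mu(|\lambda_i|),\qquad
\omega_l(i)=\prod_{j=0}^{l-1}\rho_{L-j}(i),\qquad \omega_0(i)=1.
\]

\begin{thm}\label{thm:main}
For every graph, width, order $K$ and choice of the sets $\mathcal M_l$,
\begin{equation}\label{eq:main}
\cR(\cF,p)\le\sqrt{\frac\pi2}\,QD\sum_{l=0}^L\gamma_l\big(\Psi_l+\sqrt{5l}\big),
\qquad
\Psi_l=\sum_{i=1}^m\big(\sqrt i-\sqrt{i-1}\big)\,\omega_l(i).
\end{equation}
If $\sigma$ is odd and the coefficients are fixed, the terms $\sqrt{5l}$ can be omitted. The contribution of $l=0$ can be replaced by $2Q\gamma_0\sqrt{2p}\,B^{(0)}\|X\|_{\mathrm F}$. Moreover,
\begin{equation}\label{eq:psi}
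\Psi_l^2\le\min\Big\{m,\ \ \sum_{i=1}^m\omega_l(i),\ \ \big(1+\tfrac14\log m\big)\sum_{i=1}^m\omega_l(i)^2\Big\}.
\end{equation}
\end{thm}

Taking $\omega_l(i)=|\lambda_i|^l$ gives the corresponding statement for GCNII.

\begin{col}
For GCNII,
\[
\cR(\cF,p)\le\sqrt{\frac\pi2}\,QD\sum_{l=0}^L\gamma_l\bigg[\Big(\big(1+\tfrac14\log m\big)\sum_{i=1}^m\lambda_i^{2l}\Big)^{1/2}+\sqrt{5l}\bigg].
\]
\end{col}

The next bound has no logarithm. It keeps the product form of \eqref{eq:old}, with the $\ell_1$ norm of each response replaced by its $\ell_{2L}$ norm.

\begin{thm}\label{thm:schatten}
Let the coefficients be fixed. Put $\chi=0$ if $\sigma$ is odd and $\chi=\sqrt{2L\log2}$ otherwise. Define
\[
\Theta_0=\sqrt m+\chi,\qquad\Theta_l=\Big(\sum_{i=1}^N\rho_l(i)^{2L}\Big)^{1/2}+\chi\quad(1\le l\le L).
\]
Then
\[
\cR(\cF,p)\le\sqrt{2\pi}\,QD\sum_{l=0}^L\gamma_l\,\Theta_0^{1-l/L}\prod_{j=0}^{l-1}\Theta_{L-j}^{1/L}.
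\]
\end{thm}

Neither the spectral terms nor the depth terms can be discarded.

\begin{thm}\label{thm:lower}
(a) Take any graph, any fixed coefficients, any $\alpha\in[0,1)$, $h\ge L$ and $B^{(0)}=1$. Suppose that $\sigma(x)=x$ on $[0,R]$ and that $0<D\prod_{l=1}^L\max(1,B^{(l)})\le R$. There is a feature matrix satisfying \eqref{eq:Dm} with $m=N$ for which
\[
\cR(\cF,p)\ge\frac p3\,QD\sum_{l=0}^L\gamma_l\Big(\sum_{i=1}^N\omega_l(i)^2\Big)^{1/2}.
\]
(b) For every $L$ and $p$ there is an instance with $\alpha>0$, bounded $\sigma$, fixed coefficients and $m=3$ for which $\cR(\cF,p)\ge\frac p3QD\sqrt L\sum_{l=0}^L\gamma_l$.
\end{thm}

Theorems~\ref{thm:schatten} and~\ref{thm:lower}(a) with $\alpha=0$ give the following.

\begin{col}\label{col:gcn}
For the vanilla GCN,
\[
\cR(\cF,p)\le\sqrt{2\pi}\,QD\gamma_L\Big(\sqrt{\Tr\tA^{2L}}+\chi\Big).
\]
Under the assumptions of Theorem~\ref{thm:lower}(a), some features give $\cR(\cF,p)\ge\frac p3QD\gamma_L\sqrt{\Tr\tA^{2L}}$. For the hard tanh activation, $\chi=0$ and the ratio of the two bounds depends only on $p$.
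\end{col}

The proofs are in Appendices~\ref{app:main}--\ref{app:lower}. By \eqref{eq:psi}, the factor \eqref{eq:old} is replaced by at most
\[
\Big(\sum_{i=1}^N\ \prod_{j=0}^{l-1}\varphi_{\mu^{(L-j)}}(|\lambda_i|)\Big)^{1/2}+\sqrt{5l}.
\]
The first term is nonincreasing in $l$, whereas \eqref{eq:old} at least doubles with each layer. The term $l=0$ of \eqref{eq:main} has no counterpart in the printed bound of \citet{ws21}, but it is necessary. As $\alpha\to1$, that bound tends to zero, while $\cF$ tends to a class of two-layer networks.

Corollary~\ref{col:gcn} gives a rate for the loss of capacity caused by oversmoothing. Let $M=U$ and $B^{(l)}=1$ for $l\ge1$, and let $\sigma$ be odd with $|\sigma|\le1$. For all features and all $B^{(0)}$,
\[
\cR(\cF,p_0)\le4\sqrt{2\pi}\,\big(N^{-1}\Tr\tA^{2L}\big)^{1/2}.
\]
The quantity in parentheses is the average probability that the random walk with self-loops is back at its start after $2L$ steps. On a cycle the bound is thus $O(L^{-1/4}+N^{-1/2})$. There \eqref{eq:old} with $l=L$ is at least $(2N/3)^L$, and the factor $|\lambda_2|^L$ given by the spectral gap stays near one until $L$ has order $N^2$. When $\alpha>0$, the term $l=0$ of Theorem~\ref{thm:lower}(a) shows that the initial residual keeps the worst-case capacity from vanishing.

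Theorem~\ref{thm:main} also shows that adaptivity costs little. Let every $\mathcal M_l$ be the whole simplex, $\alpha>0$, and $B^{(l)}\le1$ for $l\ge1$. The $\gamma_l$ are then bounded by the probabilities of a truncated geometric law of mean at most $1/\alpha$. Hence
\[
\cR(\cF,p)\le\sqrt{\pi/2}\;QB^{(0)}\max_c\|X_{\cdot c}\|_2\Big(\sqrt{\lceil2\log(4q)\rceil}+\sqrt{5/\alpha}\Big)
\]
for every graph, depth, width and order.

Our optimality claims have limits. The lower bounds match only when $p_0$ is bounded away from zero, and we do not determine the right dependence on $p_0$ for $M\ll N$. Theorem~\ref{thm:lower}(a) concerns worst-case features and uses $q$ exponential in $N$. Theorem~\ref{thm:lower}(b) uses a specially built activation, so it does not show that the depth term is needed for ReLU.

\section{Conclusions}
The responses of the layers of AdaGPR multiply eigenvalue by eigenvalue in its Rademacher complexity, despite the activations between them. For balanced splits, the resulting spectral term is optimal on every graph within $O(\sqrt{\log N})$, and within a constant for the vanilla GCN. Whether the logarithm can be removed for all coefficients and all $\alpha$ remains open.

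\appendix

\section{Proofs of Generalization Bounds}\label{app:main}
A \emph{contraction} is a $1$-Lipschitz map $\Phi:\R^N\to\R^N$ with $\Phi(0)=0$. The coordinatewise activation is one. All sets below are bounded and nonempty, $n\wedge j=\min(n,j)$, and $\varepsilon$ is a vector of independent uniform signs. We use Doob's $L^r$ maximal inequality and the following results.
\begin{itemize}
\item[(F1)] If finite Gaussian vectors $(X_a)$ and $(X'_a)$ have equal means and $\E(X'_a-X'_b)^2\le\E(X_a-X_b)^2$ for all $a,b$, then $\E\max_aX'_a\le\E\max_aX_a$. This is the Sudakov--Fernique inequality in the form of \citet{vitale}.
\item[(F2)] If $f$ is $c$-Lipschitz, then $\log\E e^{\xi f(g)}\le\xi\E f(g)+\xi^2c^2/2$ \citep[Theorem 5.5]{blm}.
\item[(F3)] $\E\sup_{v\in\cV}\ip\varepsilon{\sigma(v)}\le\E\sup_{v\in\cV}\ip\varepsilon v$ \citep[Theorem 11.6]{blm}. The same holds for $\epsilon$, by conditioning on its support.
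\end{itemize}
The vector $\epsilon$ can be realized as a conditional expectation of $\varepsilon$, and $\sqrt{2/\pi}\,\varepsilon$ as one of $g$. Jensen's inequality gives the usual comparison
\begin{equation}\label{eq:RG}
\cR(\cV,p)\le\sqrt{\pi/2}\,Q\,w(\cV).
\end{equation}

\begin{definition}
For $\Delta\ge0$, a random variable $\zeta$, a set $\cV$ and $1\le n\le N$, put
\begin{gather*}
\mathsf E_\Delta\zeta=\inf_{\xi>0}\frac{\Delta+\log\E e^{\xi\zeta}}\xi,\qquad
w_\Delta(\cV)=\mathsf E_\Delta\sup_{v\in\cV}\ip gv,\\
\cK_\Delta(n,\cV)=\inf\big\{w_\Delta(\cV')+\delta(\sqrt n+\sqrt{2\Delta}):\ \delta\ge0,\ \cV\subset\cV'+\delta\mathbb B\big\}.
\end{gather*}
\end{definition}

The functional $\mathsf E_\Delta$ is monotone in $\zeta$ and $\Delta$ and positively homogeneous. It is subadditive by H\"older's inequality with $1/\xi=1/\xi_1+1/\xi_2$, and $\mathsf E_\Delta\zeta\ge\E\zeta$. With (F2) we get
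\begin{equation}\label{eq:conc}
w(\cV)\le w_\Delta(\cV)\le w(\cV)+\sqrt{2\Delta}\,\sup_{v\in\cV}\|v\|_2 .
\end{equation}

\begin{lem}\label{lem:slepian}
For finitely many $z_a\in\R^N$ and $b_a\in\R$, a contraction $\Phi$ and $\xi>0$,
\[
\E\exp\big(\xi\max_a(\ip g{\Phi(z_a)}-b_a)\big)\le\E\exp\big(\xi\max_a(\ip g{z_a}-b_a)\big).
\]
\end{lem}
\begin{proof}
Call the two maxima $\zeta'$ and $\zeta$. Add an index with $z=0$ and $b=-c$. Then (F1) gives $\E(\zeta'-c)_+\le\E(\zeta-c)_+$ for every real $c$. Integrate using $e^{\xi x}=\int_\R\xi^2e^{\xi c}(x-c)_+\,dc$.
\end{proof}

By monotone convergence, the lemma with $b=0$ extends to bounded sets. In particular,
\[
\E\exp\Big(\xi\sup_{v\in\bar\cH_0}\ip gv\Big)\le2\,\E\exp\big(\xi B^{(0)}\|X^\top g\|_\infty\big)\le4q\,e^{\xi^2D^2/2}
\]
for the $D$ in \eqref{eq:choice}. Hence $w(\bar\cH_0)\le D\sqrt{2\log(4q)}$, which justifies that choice.

Fix an orthonormal eigenbasis of $\tA$, and let $\Pi_i$ project onto its first $i$ vectors. Write $\tA=S|\tA|$, where $S$ is diagonal in this basis with entries $\pm1$. Define
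\[
\cV^*=\conv\{\pm\Pi_iv,\ \pm S\Pi_iv:\ v\in\cV,\ 1\le i\le N\},\qquad c_*=1+\log4<\tfrac52 .
\]

\begin{lem}\label{lem:K}
\begin{itemize}
\item[(a)] The map $\cV\mapsto\cK_\Delta(n,\cV)$ is monotone, positively homogeneous and subadditive under Minkowski sums. Convex hulls and contractions do not increase it.
\item[(b)] $\cK_\Delta(n,\Pi_j\cV)\le\cK_\Delta(n\wedge j,\cV)$.
\item[(c)] $\cK_\Delta(n,\cV^*)\le\cK_{\Delta+c_*}(n,\cV)$.
\item[(d)] $w(\cV)\le\cK_0(N,\cV)$ and $\cK_\Delta(n,\bar\cH_0)\le D(\sqrt{n\wedge m}+\sqrt{2\Delta})$.
\end{itemize}
\end{lem}
\begin{proof}
Suppose throughout that $\cV\subset\cV'+\delta\mathbb B$.

(a) The functional $w_\Delta$ has all these properties, the last by Lemma~\ref{lem:slepian}. Inclusions of the above form can be scaled and added. They also imply $\conv\cV\subset\conv\cV'+\delta\mathbb B$ and $\Phi(\cV)\subset\Phi(\cV')+\delta\mathbb B$.

(b) If $n\le j$, use (a). Otherwise cover $\Pi_j\cV$ by $\Pi_j\cV'+\delta\Pi_j\mathbb B$ with radius zero. By \eqref{eq:conc}, $w_\Delta$ of this set is at most $w_\Delta(\cV')+\delta(\sqrt j+\sqrt{2\Delta})$.

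(c) We have $\cV^*\subset(\cV')^*+\delta\mathbb B$, so it suffices to prove $w_\Delta((\cV')^*)\le w_{\Delta+c_*}(\cV')$. The sequence $\zeta_i=\sup_{v\in\cV'}\ip{\Pi_ig}v$ is a submartingale, being a convex function of the martingale $\Pi_ig$. Doob's inequality applied to $e^{\xi\zeta_i/r}$ gives
\[
\E\max_ie^{\xi\zeta_i}\le\Big(\frac r{r-1}\Big)^r\,\E e^{\xi\zeta_N},
\]
and the constant tends to $e$ as $r\to\infty$. The four vectors $\pm g,\pm Sg$ have the same law. Thus the exponential moment for $(\cV')^*$ is at most $4e=e^{c_*}$ times that for $\cV'$.

(d) The first claim follows from $w(\mathbb B)\le\sqrt N$. For the second, take $(\cV',\delta)=(\{0\},D)$ or $(\bar\cH_0,0)$, and use \eqref{eq:Dm} and \eqref{eq:conc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cH_l$ be the set of all possible columns of $H^{(l)}$, so that $\cF=\cH_L$ and $0\in\cH_l$. Put
\[
\cU_l=\{\pm\tA(\mu)v:\ \mu\in\mathcal M_l,\ v\in\cH_{l-1}\}.
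\]
The constraint on the columns of $W^{(l)}$ gives
\begin{equation}\label{eq:incl}
\cH_l\subset\sigma\Big(B^{(l)}\big[(1-\alpha)\conv\cU_l+\alpha\conv\bar\cH_0\big]\Big).
\end{equation}
By Lemma~\ref{lem:K}(a) and (d),
\begin{equation}\label{eq:rec1}
\cK_\Delta(n,\cH_l)\le B^{(l)}\Big[(1-\alpha)\cK_\Delta(n,\cU_l)+\alpha D\big(\sqrt{n\wedge m}+\sqrt{2\Delta}\big)\Big].
\end{equation}

The sequence $\rho_l$ is nonincreasing and $\rho_l(1)=1$. We may therefore take independent $J_1,\dots,J_L\in\{1,\dots,N\}$ with $\mathbb P(J_l\ge i)=\rho_l(i)$.

Fix $\mu\in\mathcal M_l$. Draw $k$ from $\mu$, and then draw $I\in\{1,\dots,N\}$ with $\mathbb P(I\ge i\mid k)=|\lambda_i|^k$, where $0^0=1$. Then $\E[\Pi_I\mid k]=|\tA|^k$, so $\tA(\mu)=\E[S^k\Pi_I]$. Since $\mathbb P(I\ge i)=\varphi_\mu(|\lambda_i|)\le\rho_l(i)$, we can couple $(k,I)$ with $J_l$ so that $I\le J_l$. For every $v$,
\[
\tA(\mu)v=\sum_j\mathbb P(J_l=j)\,\Pi_j\,\E[S^k\Pi_Iv\mid J_l=j].
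\]
The weights in this sum do not depend on $\mu$. Consequently $\cU_l\subset\sum_j\mathbb P(J_l=j)\,\Pi_j\cH_{l-1}^*$, and Lemma~\ref{lem:K}(a)--(c) yields
\begin{equation}\label{eq:rec2}
\cK_\Delta(n,\cU_l)\le\E\,\cK_{\Delta+c_*}(n\wedge J_l,\cH_{l-1}).
\end{equation}

Apply \eqref{eq:rec1} and \eqref{eq:rec2} alternately, starting from $l=L$, $n=N$, $\Delta=0$, and finish with $\cH_0\subset\bar\cH_0$. With $n_l=m\wedge J_L\wedge\dots\wedge J_{L-l+1}$ and $n_0=m$, we obtain
\[
w(\cF)\le\cK_0(N,\cH_L)\le D\sum_{l=0}^L\gamma_l\big(\E\sqrt{n_l}+\sqrt{2c_*l}\big).
\]
By independence, $\mathbb P(n_l\ge i)=\omega_l(i)$ for $i\le m$, so $\E\sqrt{n_l}=\Psi_l$. Now \eqref{eq:RG} proves \eqref{eq:main}.

Suppose that $\sigma$ is odd and $\mathcal M_l=\{\mu\}$. Then $\cH_{l-1}=-\cH_{l-1}$, so $\cU_l=\tA(\mu)\cH_{l-1}$. Since $|\varphi_\mu(x)|\le\varphi_\mu(|x|)$, the matrix $\tA(\mu)$ is a linear contraction times $\varphi_\mu(|\tA|)=\E\Pi_{J_l}$. Lemma~\ref{lem:K}(a) and (b) then give \eqref{eq:rec2} with $0$ in place of $c_*$.

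For the alternative form of the term $l=0$, apply (F3) to \eqref{eq:incl}:
\[
\cR(\cF,p)\le(1-\alpha)B^{(L)}\cR(\cU_L,p)+\gamma_0\cR(\bar\cH_0,p).
\]
The first summand is bounded as above by the terms $l\ge1$. As $0\in\cH_0$, (F3) also gives
\[
\cR(\bar\cH_0,p)\le2\cR(\cH_0,p)\le2QB^{(0)}\E\|X^\top\epsilon\|_2\le2QB^{(0)}\sqrt{2p}\,\|X\|_{\mathrm F}.
\]

Finally, $\Psi_l^2\le\E n_l=\sum_{i\le m}\omega_l(i)\le m$. The last bound in \eqref{eq:psi} follows from the Cauchy--Schwarz inequality, because $(\sqrt i-\sqrt{i-1})^2\le\int_{i-1}^i\frac{dx}{4x}$ for $i\ge2$.
\end{proof}

\section{Proof of the Bound by Schatten Norms}\label{app:schatten}
We now work with random vectors $Z=(z_a)_{a\in\Omega}$ in $\R^N$, defined on finite probability spaces with positive atoms. We write $\E_a$ for the expectation on $\Omega$. For such vectors, $\ip YZ=\E_a\ip{y_a}{z_a}$ and $\|Z\|^2=\ip ZZ$. Maps of $\R^N$ act on $Z$ pointwise.

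\begin{definition}
For $\Delta\ge0$, let
\[
[Z]_\Delta=\inf_{b\in\R^\Omega}\Big\{\E_ab_a+\mathsf E_\Delta\max_a\big(\ip g{z_a}-b_a\big)\Big\}.
\]
\end{definition}

\begin{lem}\label{lem:semi}
The functional $[\,\cdot\,]_\Delta$ is a seminorm, is nondecreasing in $\Delta$, and has the following properties.
\begin{itemize}
\item[(a)] $[\Phi(Z)]_\Delta\le[Z]_\Delta$ for every contraction $\Phi$.
\item[(b)] If $Z'$ is defined on a refinement of $\Omega$ and $Z=\E[Z'\mid a]$, then $[Z]_\Delta\le[Z']_\Delta$.
\item[(c)] $[\eta Z]_\Delta\le[Z]_{\Delta+\log2}$ for every $\eta:\Omega\to\{\pm1\}$.
\item[(d)] $[\Pi Z]_\Delta\le(\sqrt j+\sqrt{2\Delta})\|Z\|$ for every orthogonal projection $\Pi$ of $\R^N$ of rank $j$.
\item[(e)] $w(\cV)\le\sup_Z[Z]_\Delta\le w_\Delta(\cV)$, where $Z$ ranges over all $\cV$-valued random vectors.
\end{itemize}
\end{lem}
\begin{proof}
The expression in braces is sublinear in $(Z,b)$, unchanged by $Z\mapsto-Z$, and nondecreasing in $\Delta$. It is nonnegative because a maximum dominates an average. This proves the first assertion.

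Part (a) follows from Lemma~\ref{lem:slepian}. For (b), given $b'$, take $b=\E[b'\mid a]$, which can only lower the maximum. For (c), the exponential of the maximum for $\eta Z$ is at most the sum of those for $Z$ and $-Z$.

For (d), take $b_a=c\|z_a\|_2^2/2$ with $c>0$. The maximum is then at most $\|\Pi g\|_2^2/(2c)$. For $0<\xi<1/2$ we have $\log\E e^{\xi\|\Pi g\|_2^2}\le j\xi/(1-2\xi)$. Optimizing $\xi$ gives $\mathsf E_\Delta\|\Pi g\|_2^2\le(\sqrt j+\sqrt{2\Delta})^2$, and optimizing $c$ proves (d).

The upper bound in (e) follows from $b=0$. For the lower bound we may assume that $\cV$ is finite. Let $z_{a(g)}$ maximize $\ip g\cdot$ over $\cV$, and give $\Omega$ the law of $a(g)$. For every $b$, the expression in braces is at least $\E_ab_a+\E(\ip g{z_{a(g)}}-b_{a(g)})=w(\cV)$.
\end{proof}

Fix $\Delta$ and omit it from the notation. The dual ball $\mathcal C=\{Y:\ip YZ\le[Z]\text{ for all }Z\}$ is compact, convex and symmetric. Let $\Pi$ have rank $j$ and put $d(\Pi)=(\sqrt j+\sqrt{2\Delta})^2$. For $Y\in\mathcal C$, Lemma~\ref{lem:semi}(d) applied to $\Pi Y$ gives $\|\Pi Y\|^2\le[\Pi Y]\le\sqrt{d(\Pi)}\,\|\Pi Y\|$. Hence
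\begin{equation}\label{eq:dual}
\|\Pi Y\|^2\le d(\Pi)\qquad(Y\in\mathcal C).
\end{equation}

For $\tau>0$, consider the Moreau envelope
\[
e_\tau(Z)=\min_{Z'}\Big\{\tau[Z']+\tfrac12\|Z-Z'\|^2\Big\}.
\]
By Moreau's theorem \citep[Theorem 31.5]{rock}, the minimizer is $Z_\tau=Z-Y_\tau$, where $Y_\tau$ is the point of $\tau\mathcal C$ nearest to $Z$. Moreover, $\ip{Y_\tau}{Z_\tau}=\tau[Z_\tau]$, and $e_\tau$ is convex with gradient $Y_\tau$, which is continuous in $(\tau,Z)$.

As a function of $\tau$, $e_\tau(Z)$ is concave with the continuous derivative $[Z_\tau]$. As $\tau\to0$, we have $e_\tau(Z)\to0$ and $[Z_\tau]\to[Z]$. For large $\tau$, $Y_\tau$ is the projection of $Z$ onto the span of $\mathcal C$, so $[Z_\tau]=0$. Thus $\nu((\tau,\infty))=[Z_\tau]$ defines a finite nonatomic measure $\nu$ on $(0,\infty)$ with bounded support, and
\begin{equation}\label{eq:nu}
e_\tau(Z)=\int(r\wedge\tau)\,\nu(dr),\qquad
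\|Y_\tau\|^2=2\big(e_\tau(Z)-\tau[Z_\tau]\big)=2\int_0^\tau r\,\nu(dr).
\end{equation}

\begin{definition}
For $t\in[0,1]$ and $s=s(t)=2/(1+t)$, let
\[
\cN_s(Z)=s\int r^{s-1}\,\nu(dr),\qquad\|Z\|_{t,\Delta}=\cN_s(Z)^{1/s}.
\]
\end{definition}

For $1<s<2$ and $c_s=s(s-1)(2-s)$, Fubini's theorem and \eqref{eq:nu} give
\begin{equation}\label{eq:rep}
\cN_s(Z)=c_s\int_0^\infty e_\tau(Z)\,\tau^{s-3}\,d\tau .
\end{equation}

\begin{lem}\label{lem:scale}
The functional $\|Z\|_{t,\Delta}$ is a seminorm in $Z$ and is jointly continuous in $(t,Z)$. It has properties (a)--(c) of Lemma~\ref{lem:semi}. Furthermore,
\[
\|Z\|_{1,\Delta}=[Z]_\Delta,\qquad\|Z\|_{t,\Delta}\le1.07\,[Z]_\Delta^t\,\|Z\|^{1-t}.
\]
\end{lem}
\begin{proof}
We have $e_\tau(cZ)=c^2e_{\tau/|c|}(Z)$ for $c\ne0$. By \eqref{eq:rep}, $\cN_s$ is even, convex and homogeneous of degree $s$, so its $s$-th root is a seminorm.

Each operation in Lemma~\ref{lem:semi}(a)--(c) is $1$-Lipschitz for $\|\cdot\|$. Applying it to both $Z$ and $Z_\tau$ shows that it does not increase $e_\tau$, with the stated change of $\Delta$ in case (c). By \eqref{eq:rep}, the same holds for $\cN_s$.

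These statements extend to $s=1,2$, since $\cN_s(Z)$ is continuous in $s$. Continuity in $s$ and convexity in $Z$ give joint continuity \citep[Theorem 10.7]{rock}.

Finally, $\nu$ has mass $[Z]$, and $\int r\,\nu(dr)\le\|Z\|^2/2$ by \eqref{eq:nu}. H\"older's inequality gives $\cN_s(Z)\le s2^{1-s}[Z]^{2-s}\|Z\|^{2s-2}$, and $s2^{1-s}<1.07$.
\end{proof}

The next lemma bounds from below the rate at which $\cN_s$ falls when $Z$ is damped outside a subspace.

\begin{lem}\label{lem:tail}
Let $1<s<2$ and $\kappa>0$. Let $\Pi$ be an orthogonal projection of $\R^N$ and $\Pi^\perp=I_N-\Pi$. Then
\[
c_s\int_0^\infty\ip{Y_\tau}{\Pi^\perp Z}\,\tau^{s-3}d\tau
\ \ge\ s^2\int_0^\kappa r^{s-1}\nu(dr)-s\,d(\Pi)\,\kappa^s-2c_s\kappa\int_\kappa^\infty[Z_\tau]\,\tau^{s-3}d\tau .
\]
\end{lem}
\begin{proof}
Write $d=d(\Pi)$. First let $\tau\le\kappa$. By Lemma~\ref{lem:semi}(a) and \eqref{eq:dual},
\[
\ip{Y_\tau}{\Pi Z}=\ip{Y_\tau}{\Pi Z_\kappa}+\ip{\Pi Y_\tau}{\Pi Y_\kappa}\le\tau[Z_\kappa]+d\tau\kappa .
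\]
Subtracting this from $\ip{Y_\tau}Z=\tau[Z_\tau]+\|Y_\tau\|^2$ gives
\begin{equation}\label{eq:small}
\ip{Y_\tau}{\Pi^\perp Z}\ge\tau\,\nu((\tau,\kappa])+2\int_0^\tau r\,\nu(dr)-d\tau\kappa .
\end{equation}

For every $\tau$ we have $\ip{Y_\tau}{\Pi^\perp Z_\tau}=\tau[Z_\tau]-\ip{Y_\tau}{\Pi Z_\tau}\ge0$. We use this at both $\tau$ and $\kappa$, together with $Y_\tau-Y_\kappa=Z_\kappa-Z_\tau$. For $\tau>\kappa$ it gives
\begin{align}
\ip{Y_\tau}{\Pi^\perp Z}\ \ge\ \|\Pi^\perp Y_\tau\|^2
&\ge\|\Pi^\perp Y_\kappa\|^2+2\ip{\Pi^\perp Y_\kappa}{Z_\kappa-Z_\tau}\notag\\
&\ge2\int_0^\kappa r\,\nu(dr)-d\kappa^2-2\kappa[Z_\tau].\label{eq:large}
\end{align}

Integrate \eqref{eq:small} and \eqref{eq:large} against $c_s\tau^{s-3}d\tau$. For $r\le\kappa$, the coefficient of $\nu(dr)$ is
\[
c_s\int_0^r\tau^{s-2}d\tau+2rc_s\int_r^\infty\tau^{s-3}d\tau=s^2r^{s-1}.
\]
The coefficient of $-d$ is $c_s\kappa\int_0^\infty(\tau\wedge\kappa)\tau^{s-3}d\tau=s\kappa^s$.
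\end{proof}

We deduce a H\"older inequality whose constants have a bounded product over any number of layers.

\begin{lem}\label{lem:holder}
Let $0\preceq P\preceq I_N$, $0\le t_0<t_1\le1$, $\theta=t_1-t_0$ and $\Theta=(\Tr P^{2/\theta})^{1/2}+\sqrt{2\Delta}$. Then
\[
\|PZ\|_{t_1,\Delta}\le\Theta^\theta\exp\Big(\int_{t_0}^{t_1}(2-s(t))\,dt\Big)\,\|Z\|_{t_0,\Delta}.
\]
\end{lem}
\begin{proof}
By continuity we may assume that $P$ is invertible. Put $\Lambda=-\theta^{-1}\log P$ and $Z(t)=e^{-(t-t_0)\Lambda}Z$. Every matrix is bounded for $[\,\cdot\,]$ by Lemma~\ref{lem:semi}(a). Hence either $[Z(t)]=0$ for all $t$, in which case there is nothing to prove, or $F(t)=\cN_{s(t)}(Z(t))$ is positive throughout.

Let $\Gamma_u$ project onto the eigenspaces of $\Lambda$ with eigenvalue at most $u$. Then $\Lambda=\int_0^\infty\Gamma_u^\perp\,du$ and $\int_0^\infty2e^{-2u}\operatorname{rank}\Gamma_u\,du=\Tr P^{2/\theta}$. Minkowski's inequality gives
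\begin{equation}\label{eq:mink}
\int_0^\infty2e^{-2u}d(\Gamma_u)\,du\le\Theta^2 .
\end{equation}

Both $e_\tau(Z)$ and $\|Y_\tau\|$ are $O(\tau\wedge1)$, locally uniformly in $Z$. By \eqref{eq:rep}, $\cN_s(Z)$ is therefore continuously differentiable in $(s,Z)$ for $1<s<2$. Fix $t\in(t_0,t_1)$, and let $\nu,Y_\tau,Z_\tau$ refer to $Z(t)$. Put $\ell=\int r^{s-1}\log r\,\nu(dr)$. Since $s'=-s^2/2$,
\begin{equation}\label{eq:deriv}
F'=-\frac s2F-\frac{s^3}2\ell-\int_0^\infty\Big(c_s\int_0^\infty\ip{Y_\tau}{\Gamma_u^\perp Z(t)}\,\tau^{s-3}d\tau\Big)du .
\end{equation}
Apply Lemma~\ref{lem:tail} with $\kappa_u=(Fe^{-2u}/\Theta^2)^{1/s}$, and integrate its three terms in $u$.

The set of $u\ge0$ with $\kappa_u\ge r$ has measure at least $\frac s2\log(\kappa_0/r)$. So the first term contributes at least
\[
\frac{s^3}2\int r^{s-1}\log\frac{\kappa_0}r\,\nu(dr)=\frac s2F\log\frac F{\Theta^2}-\frac{s^3}2\ell .
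\]
By \eqref{eq:mink}, the second term contributes at least $-sF/2$. Since $\int_0^\infty\kappa_u\mathbf 1\{\kappa_u<\tau\}\,du\le s\tau/2$, the third contributes at least
\[
-sc_s\int_0^\infty[Z_\tau]\,\tau^{s-2}d\tau=-s(2-s)F .
\]
Substituting into \eqref{eq:deriv}, we get $F'\le-\frac s2F\log(F/\Theta^2)+s(2-s)F$. Consequently
\[
\frac d{dt}\log\|Z(t)\|_{t,\Delta}=\frac12\log F+\frac{F'}{sF}\le\log\Theta+2-s .
\]
Integrate over $(t_0,t_1)$, using the continuity in Lemma~\ref{lem:scale} at the endpoints.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schatten}]
Put $\Delta_l=0$ if $\sigma$ is odd and $\Delta_l=(L-l)\log2$ otherwise, so that $\sqrt{2\Delta_l}\le\chi$. Let $\mathsf A_l$ be the supremum of $\|Z\|_{l/L,\Delta_l}$ over all $\cH_l$-valued random vectors. By Lemmas~\ref{lem:semi}(e) and~\ref{lem:scale} and by \eqref{eq:conc}, every $\bar\cH_0$-valued $Z$ satisfies
\begin{equation}\label{eq:input}
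\|Z\|_{l/L,\Delta_l}\le1.07\,D\,\Theta_0^{l/L}.
\end{equation}
In particular, $\mathsf A_0\le1.07D$.

Let $Z$ be $\cH_l$-valued with $l\ge1$. For each atom $a$, choose a network producing $z_a$, and let $u$ be the relevant column of $W^{(l)}$. Refine the atom by selecting channel $c$ with probability $|u_c|/B^{(l)}$, and set
\[
\eta=\operatorname{sign}u_c,\qquad Z'=H^{(l-1)}_{\cdot c},\qquad Z''=H^{(0)}_{\cdot c}.
\]
On the remaining probability set $\eta=1$ and $Z'=Z''=0$. Then
\[
Z=\sigma\Big(B^{(l)}\,\E\big[(1-\alpha)\,\eta\tA(\mu^{(l)})Z'+\alpha\,\eta Z''\ \big|\ a\big]\Big).
\]
Lemma~\ref{lem:scale} removes $\sigma$ and the conditional expectation and separates the two summands. In the first summand, removing $\eta$ changes $\Delta_l$ to $\Delta_{l-1}$. If $\sigma$ is odd, we instead absorb $\eta$ into $Z'$, since $\cH_{l-1}$ is symmetric.

The matrix $\tA(\mu^{(l)})$ is a linear contraction times $P=\varphi_{\mu^{(l)}}(|\tA|)$, whose eigenvalues are the $\rho_l(i)$. Lemma~\ref{lem:holder} with $\theta=1/L$ and \eqref{eq:input} give
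\[
\mathsf A_l\le B^{(l)}\Big[(1-\alpha)\,\Theta_l^{1/L}\exp\Big(\int_{(l-1)/L}^{l/L}(2-s(t))\,dt\Big)\mathsf A_{l-1}+1.07\,\alpha D\,\Theta_0^{l/L}\Big].
\]
Each exponential is at least one, and their product is $\exp\int_0^1(2-s(t))\,dt=e^2/4$. As $1.07e^2/4<2$, iteration yields
\[
\mathsf A_L\le2D\sum_{l=0}^L\gamma_l\,\Theta_0^{1-l/L}\prod_{j=0}^{l-1}\Theta_{L-j}^{1/L}.
\]
Lemma~\ref{lem:semi}(e) gives $w(\cF)\le\mathsf A_L$, and \eqref{eq:RG} completes the proof.
\end{proof}

\section{Proofs of Lower Bounds}\label{app:lower}
For any matrix $T$, the Khinchin--Kahane inequality gives $\E\|T\varepsilon\|_2\ge\|T\|_{\mathrm F}/\sqrt2$ \citep{lo}. Averaging over the support of $\epsilon$ gives $\E\|T\epsilon\|_2\ge2p\,\E\|T\varepsilon\|_2$. By the symmetry of $\epsilon$, the coordinatewise positive part satisfies
\begin{equation}\label{eq:khin}
\E\|(T\epsilon)_+\|_2\ge\tfrac12\E\|T\epsilon\|_2\ge\frac p{\sqrt2}\|T\|_{\mathrm F}.
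\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We first show that negative eigenvalues cause little cancellation. Let $f$ be a polynomial with nonnegative coefficients, and write $f(x)^2=\sum_ka_kx^k$. Every $\Tr\tA^k$ is nonnegative, since $\tA$ has nonnegative entries. Dropping the odd powers gives
\begin{equation}\label{eq:trace}
\|f(\tA)\|_{\mathrm F}^2\ge\sum_{k\text{ even}}a_k\Tr\tA^k
=\sum_i\frac{f(|\lambda_i|)^2+f(-|\lambda_i|)^2}2\ge\frac12\sum_if(|\lambda_i|)^2 .
\end{equation}

Let $f_l=\prod_{j=0}^{l-1}\varphi_{\mu^{(L-j)}}$, so that $f_l(|\lambda_i|)=\omega_l(i)$. Define the symmetric matrices
\[
T_1=\gamma_{L-1}f_{L-1}(\tA)+\gamma_Lf_L(\tA),\qquad T_k=\gamma_{L-k}f_{L-k}(\tA)\quad(2\le k\le L).
\]
Let the columns of $X$ be the vectors $D(T_kv)_+/\|(T_kv)_+\|_2$ for all $k$ and all $v\in\{0,\pm1\}^N$, with $0/0=0$. Then \eqref{eq:Dm} holds with $m=N$.

Choose $W^{(0)}$ so that the first $L$ columns of $H^{(0)}$ are any desired columns $x_1,\dots,x_L$ of $X$. Let every column of $W^{(l)}$ be $B^{(l)}$ times the $l$-th coordinate vector. By induction, all inputs to $\sigma$ are nonnegative with Euclidean norm at most $R$, so $\sigma$ acts as the identity. The output is $\sum_kT_kx_k$.

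Optimizing each $x_k$ separately and using \eqref{eq:khin}, we get
\[
\cR(\cF,p)\ge QD\sum_k\E\|(T_k\epsilon)_+\|_2\ge\frac p{\sqrt2}\,QD\sum_k\|T_k\|_{\mathrm F}.
\]
Now apply \eqref{eq:trace}. For $T_1$, use also $\|u+v\|_2\ge(\|u\|_2+\|v\|_2)/\sqrt2$, valid for nonnegative vectors. The resulting constant is $p/(2\sqrt2)>p/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take any graph with $N=4^L$ nodes. Let $\tA(\mu^{(l)})=I_N$, $q=h=B^{(0)}=1$ and $B^{(l)}=B>1$ for $l\ge1$. We first take $\alpha=0$. Choose node sets $V_1\subset\dots\subset V_L$ with $|V_k|=4^k$, and let
\[
X=2^{-L}\mathbf 1+\sum_{k=1}^L2^{-k}\mathbf 1_{V_k}.
\]
This vector equals $2^{1-k}$ on $V_k\setminus V_{k-1}$, where $V_0=\emptyset$. So $\|X\|_2^2\le4L$, and by \eqref{eq:choice} we may take $D=2\sqrt L$ and $m=3$.

Let $\mathcal I_k=[2^{-k},2^{1-k}]$, and let $|\cdot|$ denote length. For $x\ge0$ define
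\[
\sigma(x)=x\wedge B^L,\qquad\sigma(-x)=\Big|[0,x]\setminus\bigcup_{k=1}^LB^k\mathcal I_k\Big|\wedge B^L .
\]
This activation is bounded and $1$-Lipschitz with $\sigma(0)=0$. On $[0,1]$ we have $B^{-l}\sigma(B^lx)=x$, while $B^{-l}\sigma(-B^lx)$ converges uniformly to $\phi_l(x)=|[0,x]\setminus\mathcal I_l|$ as $B\to\infty$.

Delete from $X$ any of the summands $2^{-k}\mathbf 1_{V_k}$ with $k<l$. The resulting vector is at least $2^{1-l}$ on $V_l$ and at most $2^{-l}$ elsewhere. Applying $\phi_l$ to it therefore deletes exactly $2^{-l}\mathbf 1_{V_l}$. Thus the outputs for the weights $W^{(l)}=\pm B$, divided by $\gamma_L=B^L$, converge to the vectors
\[
2^{-L}\mathbf 1+\sum_{k=1}^Lb_k2^{-k}\mathbf 1_{V_k},\qquad b\in\{0,1\}^L .
\]
By \eqref{eq:khin},
\[
\liminf_{B\to\infty}\frac{\cR(\cF,p)}{Q\gamma_L}\ge\sum_{k=1}^L2^{-k}\,\E\ip\epsilon{\mathbf 1_{V_k}}_+\ge\frac{pL}{\sqrt2}=\frac p{2\sqrt2}\,D\sqrt L .
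\]
The claimed inequality therefore holds strictly for some finite $B$. Both of its sides are continuous in $\alpha$, so it also holds for small $\alpha>0$.
\end{proof}

\end{document}
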